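# Lifelong Bandit Optimization with Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lifelong optimization problem of Wu, Wang and Lu (2019) under bandit feedback. A learner faces $K$ tasks over $T$ iterations. It competes with the best of $G$ shared representations, combined with the best of $H$ predictors in each task. The known upper bounds are of order at least $\sqrt{TGHK}$, the cost of learning every task from scratch, while the known lower bound is of order $\sqrt{TH(G+K)}$. We close this gap with a polynomial-time algorithm whose expected regret is $\mathcal O(\sqrt{TH(G+K)})$, with no logarithmic factor, on any loss sequence fixed in advance. If the starts of the tasks are not announced, we lose only a factor of $\sqrt{\log T}$. We also show that an adversary who reacts to the learner can force a regret of $\Omega(\sqrt{TGHK})$.

## 1 Introduction

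A learner who meets many related tasks should not have to rediscover in each of them what they have in common. One way to model this is to let the tasks share a representation and to give each task its own predictor. Alquier et al. (2017) studied this model when both the tasks and their samples arrive online. Wu, Wang and Lu (2019) placed it in the framework of online optimization. With $G$ representations, $H$ predictors, $K$ tasks and $T$ iterations, they showed that the optimal regret under full information is $\Theta(\sqrt{T\log G}+\sqrt{KT\log H})$. Thus the cost of learning the representation does not grow with the number of tasks.

Their work leaves open whether this conclusion survives when only the loss of the chosen action is observed. For this bandit setting, their Theorems 5.2 and 5.3 give
$$\mathcal O\Big(\sqrt{TGH(\log G+K\log H)}\Big)\qquad\text{and}\qquad \Omega\Big(\sqrt{TGH}+\sqrt{TKH}\Big).$$
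The upper bound shows no benefit from sharing, since restarting the algorithm of Audibert and Bubeck (2009) in each task already gives $\mathcal O(\sqrt{TGHK})$. The product $GK$ remains if one applies the sharpest general bounds for bandits with expert advice (see Cesa-Bianchi et al., 2025). It also remains if one combines $G$ bandit algorithms by the method of Agarwal et al. (2017).

Transfer between bandit tasks has been established in several neighboring models. Russo and Proutiere (2022) consider the same pairs of representations and predictors, and obtain a sample complexity which is additive in $G$ and $K$. Their goal is to identify the best actions in stochastic tasks which the learner selects. Azizi et al. (2022) compete with a small set of arms, with a bound containing a term linear in the task length unless the best arms are identifiable. Khodak et al. (2023) learn the initialization and parameters of adversarial bandit algorithms, and Duong et al. (2024) study stochastic linear bandits with a shared subspace. To our knowledge, the gap above has remained open.

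In this work, we show that the lower bound is the right answer. In Section 3, we achieve an expected regret of
$$\mathcal O\Big(\sqrt{TH(G+K)}\Big)$$
against any oblivious adversary, without knowing $T$, $K$ or the task lengths. This improves on $\sqrt{TGHK}$ by a factor of order $\sqrt{\min\{G,K\}}$ and determines the minimax regret up to a constant factor. In Section 4, we allow tasks to change without notice, at the price of a factor of $\sqrt{\log T}$. In Section 5, we show that obliviousness is necessary, because an adaptive adversary can force $\Omega(\sqrt{TGHK})$.

The works closest to ours in technique are those of Qian and Wei (2026) and Zhang (2026) on switching regret. They observed that, against an oblivious adversary, the improvements found by exploration can pay for further exploration. Zhang also separates the rounds of a main learner from those of its challengers at random, and detects an improvement with a probability that grows with its size. We use all three ideas. Other parts of our algorithm draw on online boosting (Brukhim et al., 2020; Brukhim and Hazan, 2020), cumulative-sum tests (Page, 1954) and noisy knockout tournaments (Feige et al., 1994). Our adaptive adversary withdraws an advantage once the learner examines it, as in Marinov and Zimmert (2021).

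## 2 Preliminaries

Let $\mathcal G$ and $\mathcal H$ be sets of $G\ge1$ representations and $H\ge2$ predictors. An action is a pair in $\mathcal G\times\mathcal H$. The iterations $1,\dots,T$ are divided into $K\le T$ consecutive tasks. In iteration $t$, the learner plays an action $a_t$ and observes only its loss $\ell_t(a_t)\in[0,1]$. An *offline sequence* has the form $a_t^*=(g^*,h_k^*)$ for every $t$ in task $k$. The regret is
$$\mathbb E\Big[\sum_t\ell_t(a_t)-\min_{a^*}\sum_t\ell_t(a_t^*)\Big],$$
where the minimum is over offline sequences.

Except in Section 5, the adversary is *oblivious*: the losses and task lengths are arbitrary but fixed in advance. Except in Section 4, the learner is told when a new task starts, as in Wu et al. (2019). For the upper bounds we take $H$ to be a power of two, duplicating predictors if necessary. We write $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. We make no attempt to keep constants small.

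We use two results for bandits with $M\ge2$ arms, $m$ rounds and losses in $[0,1]$. They apply to rewards in $[-1,1]$ after rescaling.

**Fact 2.1** (Neu, 2015, Theorem 1). *The anytime version of EXP3-IX, which knows neither $m$ nor $\delta$, has realized regret at most $4\sqrt{Mm\log M}+(2\sqrt{Mm/\log M}+1)\log(2/\delta)$ with probability at least $1-\delta$. Hence the positive part of its regret has expectation $\mathcal O(\sqrt{Mm\log M})$.*

**Fact 2.2** (Auer et al., 2002, Theorem 8.1). *With parameters $\alpha>0$ and $\gamma\in(0,1]$, EXP3.S has expected regret at most $M(s\log(M/\alpha)+e\alpha m)/\gamma+(e-1)\gamma m$ against any fixed arm sequence with $s$ constant pieces.*

The proofs of our results are in the appendix.

## 3 Oblivious Bandit Setting

Think of time as divided into about $G+K$ blocks of length $n\approx T/(G+K)$. Our target allows a cost of about $\sqrt{nH}$ per block. This is enough to learn the predictors of only a constant number of representations, so most representations can receive only a brief examination.

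In Subsection 3.1, we show that it suffices to recover a constant fraction of what the offline sequence gains over a baseline. In Subsection 3.2, we describe how to learn representations across blocks. In Subsection 3.3, we describe what happens within a block and state our main theorem.

### 3.1 From a constant fraction to low regret

Consider the following *gain game*. A table of rewards $y_t(a)\in\{-1,0,1\}$ is fixed in advance, for an unknown number $m$ of rounds divided into at most $K$ tasks. In each round, the learner plays an action and observes its reward, or it *passes* and receives $0$. Its *gain* is its total reward.

A *weak learner with parameter $d\ge1$* provides, for each integer $n\in[d,T]$, an algorithm for this game such that
$$\mathbb E[\text{gain}]\ \ge\ 2\kappa\sum_t y_t(a_t^*)-C\sqrt{nd}\,\Big(G+K+\frac mn\Big)\tag{1}$$
for every table and every offline sequence. Here $\kappa\in(0,1/2]$ is an absolute constant. We arrange copies of a weak learner in a chain, in which each copy improves on the next.

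**Algorithm.** Let $\rho_i=\kappa(1-\kappa)^{i-1}$, and let $L\ge0$ be the number of indices $i\ge1$ with $\rho_iT\ge d(G+K)$. For $i\le L$, copy $i$ uses $n_i=\lceil\rho_iT/(G+K)\rceil$ and its own private randomness. Task announcements are forwarded to all copies.

In iteration $t$, let $x_t^i$ be the move that copy $i$ would make in its next round. Let $b_t^{L+1}$ be an arbitrary fixed action. For $i=L,\dots,1$, draw a fair bit $\xi_t^i$ and set
$$b_t^i=\begin{cases}x_t^i&\text{if $\xi_t^i=1$ and $x_t^i$ is not a pass,}\\ b_t^{i+1}&\text{otherwise.}\end{cases}$$
Independently draw $I_t$, equal to $i\le L$ with probability $\rho_i$ and to $L+1$ otherwise. Play $b_t^{I_t}$. Draw $\zeta_t$ uniformly from $[0,1]$, and define
$$y_t^i(a)=\begin{cases}-\mathbb 1\{\zeta_t<\ell_t(a)\}&\text{if }\xi_t^i=1,\\ \mathbb 1\{\zeta_t<\ell_t(b_t^{i+1})\}&\text{if }\xi_t^i=0,\end{cases}$$
with reward $0$ for a pass. If $I_t=i\le L$, copy $i$ advances by one round and receives $y_t^i(x_t^i)$, which can be computed from the observed loss. The other copies do not advance.

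We prove the following in Appendix A.1.

**Lemma 3.1.** *Given $T$, $K$ and a weak learner with parameter $d$, this algorithm has regret $\mathcal O(\sqrt{Td(G+K)})$.*

### 3.2 Learning the representation across blocks

To build a weak learner, we cut the gain game into blocks. A block ends after $n$ rounds or when a new task is announced. In each block we run a *block learner* with fresh randomness. It receives a distribution $p$ of full support on $\mathcal G$, and at the end it *nominates* a set $S\subseteq\mathcal G$.

We say that a block learner has *scale* $D$ if the following holds, where $\Gamma=\mathbb E[\text{gain in the block}]+C_1D$ for an absolute constant $C_1$. First,
$$D\,\mathbb E|S|\le C\,\Gamma.\tag{2}$$
Second, if the block meets $s$ tasks, and an offline sequence with representation $g$ has total reward $X$ in the block, then
$$X\le C\Big(\Gamma+Ds+D\,\frac{\Pr[g\in S]}{p(g)}\Big).\tag{3}$$
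In words, nominations are paid for by gains, and a representation which does much better than the learner is nominated with probability of order at least $p(g)X/D$.

We must then raise $p(g)$ quickly enough when $g$ is nominated. For this we use the potential behind the INF algorithm of Audibert and Bubeck (2009), in a barrier argument similar to that of Batson et al. (2012).

**Algorithm.** Before block $j$, let
$$u_g=\sum_{i<j}\frac{\mathbb 1\{g\in S_i\}}{2p_i(g)},$$
where $p_i$ and $S_i$ are the distribution and the nominated set of block $i$. Find the unique $\nu>\max_gu_g$ with $\sum_gG/(\nu-u_g)^2=1$. Take $p_j(g)$ proportional to
$$w_g=\frac{G}{(\nu-u_g)^2}+\frac1{\nu-u_g}.$$

We prove the following in Appendix A.2.

**Lemma 3.2.** *Suppose that for each integer $n\in[d,T]$ there is a block learner of scale $D=\mathcal O(\sqrt{nd})$. Then this algorithm is a weak learner with parameter $d$.*

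### 3.3 Learning within a block

Since tasks are announced, each block lies within one task, so $s=1$. Let $n\ge H$, and set
$$B=\big\lceil\sqrt{n/H}\big\rceil,\qquad D=HB\le2\sqrt{nH}.$$
We examine actions by short tests, each of which loses at most one unit of reward. About $H$ tests per block may succeed by luck, which is too many to nominate. We therefore use a tournament over the predictors to select among the successful actions and to collect their rewards.

**Algorithm.** There is one *tester* for each predictor, and a complete binary tree whose leaves are the predictors. In every round, each tester and each node proposes a move. Independently of all else, the round is given to one of them, and its proposal is played.

Each tester gets the round with probability $1/(2H)$, and node $v$ gets it with probability $q_v/2$. For a non-root node of height $j$, where leaves have height $0$, we set
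$$q_v=\frac{(3/2)^j}{8H}.$$
These values sum to at most $\frac18\sum_{j\ge0}(3/4)^j=\frac12$. The root takes the remainder, so that $\sum_vq_v=1$. The *score* $V_v$ is the total reward in the rounds given to $v$ so far, divided by $q_v$.

1. **Testers.** Tester $h$ draws in advance an independent *ticket* for each of its own rounds. A ticket equals $g$ with probability $p(g)/(4B)$ and is blank otherwise. If the ticket is $g$ and no test is in progress, a test of $(g,h)$ starts in that round. The test plays $(g,h)$ in each of the tester's rounds. After each play, it *fails* if its total reward is at most $0$, and it *succeeds* if the total is $B$. With no test to run, the tester passes. Its proposal is always the move it would make in its next round.

2. **Leaves.** Leaf $h$ keeps a list. The first entry is "pass" and the second is "copy the proposal of tester $h$". Each success of tester $h$ appends the tested action. The leaf runs EXP3-IX on $M$ arms, where $M$ is the least power of two not below the length of the list. Arm $e$ follows entry $e$, or passes if that entry does not yet exist. EXP3-IX is updated only in the leaf's own rounds and is restarted when $M$ changes. The leaf's proposal is drawn from its current distribution.

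3. **Internal nodes.** A node whose children $v_1,v_2$ have $q_{v_1}=q_{v_2}=q$ copies the proposal of $v_i$ with probability proportional to $\exp(\sqrt{q/n}\;V_{v_i})$.

4. **Nomination.** At the end, descend from the root to a leaf $h$, always moving to a child of largest score. Let $N_h$ be the number of successes of tester $h$, and let $V$ be the score of the root. If $DN_h\le V$, nominate the representations of these successes. Otherwise nominate nothing.

We prove the following in Appendices A.3 and A.4.

**Lemma 3.3.** *On blocks contained in one task, this is a block learner of scale $D$.*

Combining the three lemmas with $d=H$ gives our main theorem. Its proof, and that of the corollary, are completed in Appendix A.5.

**Theorem 3.4.** *There is a polynomial-time bandit algorithm whose regret against any oblivious adversary is $\mathcal O(\sqrt{TH(G+K)})$. It needs no advance knowledge of $T$, $K$ or the task lengths.*

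**Corollary 3.5.** *For all $G\ge1$, $H\ge2$ and $1\le K\le T$, the minimax regret against oblivious adversaries is $\Theta\big(\min\{T,\sqrt{TH(G+K)}\}\big)$.*

**Remark.** Once $K\ge G$, the bound is $\mathcal O(\sqrt{THK})$. This is the optimal worst-case rate even for a learner who is told the best representation.

## 4 Oblivious Bandit Setting with Unannounced Tasks

Now suppose that the learner knows $T$ and $K$ but is not told when tasks start. A block may then meet several tasks, so a single winning predictor no longer describes it. We keep Subsections 3.1 and 3.2 and change only the block learner. We raise the threshold of the tests so that lucky successes are rare, and we make all predictors of a nominated representation available at once.

**Algorithm.** Assume $T\ge3$, and let $d=H\log T\le n\le T$. Set $B=\lceil\Lambda_0\sqrt{n\log T/H}\rceil$ for a large absolute constant $\Lambda_0$, and set $D=HB$. Run the testers as before. A successful test is *accepted* if it started after all previously accepted tests of the block, from any tester, had ended. Nominate the representations of the accepted tests.

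All rounds not given to testers go to one copy of EXP3.S. Its list starts with "pass" and with $H$ entries copying the testers' proposals. Whenever a test with representation $g$ is accepted, the $H$ actions $(g,h)$ are appended. The number $M$ of arms and the restarts are handled as at the leaves above. The parameters are $\alpha=1/n$ and $\gamma=\min\{1,M\sqrt{\log T/(nH)}\}$.

In Appendix B, we show that this block learner has scale $D=\mathcal O(\sqrt{nd})$. Lemmas 3.1 and 3.2 then give the following.

**Theorem 4.1.** *Given $T$ and $K$, but no task announcements, there is a polynomial-time bandit algorithm whose regret against any oblivious adversary is $\mathcal O(\sqrt{TH(G+K)\log T})$.*

## 5 Adaptive Bandit Setting

Our algorithms rely on the fact that an action keeps its advantage whether or not we test it. An adaptive adversary, whose losses may depend on our earlier actions, can withdraw the advantage of any representation that we play often. This removes the benefit of sharing, as we prove in Appendix C.

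**Theorem 5.1.** *Let $H\ge2$ and $T\ge GHK$. Every bandit algorithm has regret $\Omega(\sqrt{TGHK})$ against some adaptive adversary, even if the task lengths are known in advance.*

This is tight up to a factor of $\sqrt{\log(GH)}$. Indeed, Fact 2.1 also holds against adaptive adversaries, and one can restart EXP3-IX on all $GH$ actions in each task.

## References

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. (2017). Corralling a band of bandit algorithms. In *COLT*.

Alquier, P., Mai, T. T., and Pontil, M. (2017). Regret bounds for lifelong learning. In *AISTATS*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

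Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721.

Brukhim, N., Chen, X., Hazan, E., and Moran, S. (2020). Online agnostic boosting via regret minimization. arXiv:2003.01150.

Brukhim, N. and Hazan, E. (2020). Online boosting with bandit feedback. arXiv:2007.11975.

Cesa-Bianchi, N., Eldowa, K., Esposito, E., and Olkhovskaya, J. (2025). Improved regret bounds for bandits with expert advice. *Journal of Artificial Intelligence Research*.

Duong, T., Wang, Z., and Zhang, C. (2024). Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. In *NeurIPS*.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118.

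Khodak, M., Osadchiy, I., Harris, K., Balcan, M.-F., Levy, K. Y., Meir, R., and Wu, Z. S. (2023). Meta-learning adversarial bandit algorithms. In *NeurIPS*.

Marinov, T. V. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. In *NeurIPS*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41:100–115.

Qian, J. and Wei, C.-Y. (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.

Russo, A. and Proutiere, A. (2022). On the sample complexity of representation learning in multi-task bandits with global and local structure. arXiv:2211.15129.

Wu, Y.-S., Wang, P.-A., and Lu, C.-J. (2019). Lifelong optimization with low regret. In *AISTATS*.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

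## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

Fix a best offline sequence $a^*$. Write $\bar R=\sqrt{Td(G+K)}$ and $R_i=\mathbb E\sum_t(\ell_t(b_t^i)-\ell_t(a_t^*))$.

By downward induction on $i$, the sequence $b^{i+1}$ is determined by the variables $I_t,\zeta_t,\xi_t^j$ and the private randomness of the copies $j>i$. After conditioning on these, copy $i$ plays the fixed table $(y_t^i)_{t:I_t=i}$ with independent private randomness. So (1) applies to it.

Averaging over $\xi_t^i$ and $\zeta_t$ gives
$$\mathbb E\,y_t^i(x_t^i)=\mathbb E[\ell_t(b_t^{i+1})-\ell_t(b_t^i)],\qquad \mathbb E\,y_t^i(a_t^*)=\tfrac12\mathbb E[\ell_t(b_t^{i+1})-\ell_t(a_t^*)].$$
The variable $I_t$ is independent of $(x_t^i,y_t^i)$, and copy $i$ gets $\rho_iT$ rounds in expectation. Taking expectations in (1) therefore gives
$$\rho_i(R_{i+1}-R_i)\ge\kappa\rho_iR_{i+1}-C\sqrt{n_id}\,\Big(G+K+\frac{\rho_iT}{n_i}\Big)\ge\kappa\rho_iR_{i+1}-C\sqrt{\rho_i}\,\bar R.$$
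Since $\rho_{i+1}=(1-\kappa)\rho_i$, this says that
$$\sqrt{\rho_i}\,R_i\le\sqrt{1-\kappa}\,\sqrt{\rho_{i+1}}\,R_{i+1}+C\bar R.$$
By the definition of $L$, we have $\sqrt{\rho_{L+1}}R_{L+1}\le\sqrt{\rho_{L+1}}\,T\le\bar R$. As $\kappa$ is an absolute constant, it follows that $\sqrt{\rho_i}R_i\le C\bar R$ for all $i\le L+1$. The regret is
$$\sum_{i\le L}\rho_iR_i+\frac{\rho_{L+1}}{\kappa}R_{L+1}\le C\bar R\sum_{i\ge1}\sqrt{\rho_i}=\mathcal O(\bar R).\qquad\square$$

### A.2 Proof of Lemma 3.2

Define
$$\Phi(u)=\min_{\nu>\max_g u_g}\Big\{\nu+\sum_g\frac G{\nu-u_g}\Big\}.$$
The minimizer is the $\nu$ used by the algorithm. Also $\Phi(0)=2G$ and $\Phi(u)\ge\max_gu_g$.

Put $z_g=\nu-u_g$. By the Cauchy–Schwarz inequality, $\sum_g1/z_g\le1$. Hence $\sum_gw_g\le2$ and $2p_j(g)\ge w_g$. A nomination of $g$ thus raises $u_g$ by at most $1/w_g<z_g$. With $\nu$ held fixed, the corresponding term of the potential rises by at most
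$$\frac G{z_g-1/w_g}-\frac G{z_g}=\frac G{z_g(w_gz_g-1)}=1.$$
So $\Phi$ rises by at most $|S_j|$ in block $j$, and for every $g$,
$$\sum_j\frac{\mathbb 1\{g\in S_j\}}{p_j(g)}\le4G+2\sum_j|S_j|.\tag{4}$$

There are $J\le K+m/n$ blocks, and their boundaries are not random. Their values of $s$ sum to at most $K+J$. Let $\bar\Gamma=\mathbb E[\text{gain}]+C_1DJ$. Apply (2) and (3) to each block conditionally on the earlier blocks, sum, and take expectations. Inequality (2) gives $0\le D\,\mathbb E\sum_j|S_j|\le C\bar\Gamma$. Then (3) and (4) give
$$\sum_ty_t(a_t^*)\le C_2\big(\bar\Gamma+D(G+K+J)\big)$$
for an absolute constant $C_2\ge1$. This is (1) with $\kappa=1/(2C_2)$. $\square$

### A.3 Properties of the testers

The results of this subsection hold for any integer $B\ge1$. Fix the set of rounds given to tester $h$. The course of a test of $(g,h)$ started in any one of them is then determined by the table, whether or not the test actually takes place.

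Call a ticket *winning* if the test it names would succeed. Call one of the tester's rounds *clear* if no earlier ticket of that tester names a test which would still be in progress at the start of that round. In a clear round, a nonblank ticket always starts a test.

**Lemma A.1.** *Suppose the tester gets $m$ rounds. Let $N_h$ be its number of successes and $\bar N_h$ its number of winning tickets.*

*(a) For each $g$ and each of its rounds $r$, at most $B-1$ earlier starting rounds would give a test of $(g,h)$ still in progress at the start of $r$.*

*(b) Each round is clear with probability at least $3/4$, independently of its own ticket. Moreover, $N_h\le\bar N_h$ and $\mathbb E\bar N_h\le\frac43\mathbb EN_h$.*

*(c) The tester's expected total reward is at least $B\,\mathbb EN_h-m/(4B)$.*

*(d) If the rewards of $(g,h)$ sum to $Z$ over an interval of the tester's rounds, then at least $Z-B$ starting rounds in this interval would give a test of $(g,h)$ that succeeds within it.*

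*Proof.* (a) Let $Z_i$ be the total reward of $(g,h)$ in the tester's first $i$ rounds. Suppose tests started in rounds $r_1<r_2<r$ would both be in progress at the start of $r$. Then $Z_{r_1-1}<Z_{r_2-1}$, since the first test has not failed. Both integers lie strictly between $Z_{r-1}-B$ and $Z_{r-1}$, and there are only $B-1$ such integers.

(b) By (a), a round is not clear with probability at most $\sum_g(B-1)p(g)/(4B)\le1/4$. Being clear depends only on earlier tickets. Every success comes from a winning ticket, and every winning ticket in a clear round gives a success.

(c) A test earns $B$ if it succeeds and at least $-1$ otherwise. The expected number of tests is at most $m/(4B)$.

(d) The partial sums over the interval go from $0$ to $Z$ in steps from $\{-1,0,1\}$. For each integer $0\le j\le Z-B$, consider their last visit to $j$. Afterwards they stay above $j$ and reach $j+B$. So a test started in the next round succeeds, and different values of $j$ give different rounds. $\square$

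**Lemma A.2.** *Let $Q$ be a set of ticket positions, possibly of several testers. For each $r\in Q$, let $E_r$ be an event of probability at least $1/2$ which is determined by the tickets other than $r$. Then*
$$\Pr[\text{for some }r\in Q,\text{ ticket }r\text{ equals }g\text{ and }E_r\text{ holds}]\ge\tfrac1{32}\min\{1,\,p(g)|Q|/B\}.$$

*Proof.* If necessary, shrink $Q$ to size $\lfloor B/p(g)\rfloor\ge B/(2p(g))$. The expected number of tickets in $Q$ equal to $g$ is then at most $1/4$. For $r\in Q$, consider the event that $E_r$ holds and ticket $r$ is the only ticket in $Q$ equal to $g$. These events are disjoint, and each has probability at least $\frac{p(g)}{4B}(\frac12-\frac14)$. Summing over $r$ proves the claim. $\square$

### A.4 Proof of Lemma 3.3

Let the *schedule* $\mathcal F$ specify which rounds go to which testers, and let $U$ be the set of remaining rounds. Let $\mathcal F^+$ consist of $\mathcal F$ and all tickets. Given $\mathcal F^+$, the testers' proposals and the leaves' lists are fixed at all times. Each round of $U$ independently goes to node $v$ with probability $q_v$.

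**Step 1: a leaf competes with its list.** For an entry $e$ of leaf $h$, let $Y_e$ be its total reward over $U$, where it counts as a pass until it is appended. We claim that
$$\mathbb E\big[(Y_e-V_h)^+\mid\mathcal F^+\big]\le CD(N_h+1)^{3/4}.\tag{5}$$

Let $\tilde Y_e$ be $8H$ times the reward of this entry over the leaf's own rounds. Given $\mathcal F^+$, it has mean $Y_e$ and variance at most $8Hn\le8D^2$.

Now condition also on the set of the leaf's rounds, and let $m$ be its size. Each run of EXP3-IX faces a fixed table. In a run with $M$ arms, entry $e$ agrees with arm $e$ if $e\le M$ and with arm $1$ otherwise. The runs have distinct powers of two $M\le2(N_h+2)$. By Fact 2.1, the expectation of $(\tilde Y_e-V_h)^+$ is at most
$$8H\sum_MC\sqrt{mM\log M}\le CH\sqrt m\,(N_h+1)^{3/4}.$$
Since $\mathbb E[\sqrt m\mid\mathcal F^+]\le\sqrt{n/(8H)}$, inequality (5) follows.

**Step 2: a node competes with its children.** Continue to condition on $\mathcal F^+$. Let $v$ have children $v_1,v_2$ with $q_{v_1}=q_{v_2}=q\le q_v$. Put $\eta=\sqrt{q/n}$ and
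$$\phi=\eta^{-1}\log\big(e^{\eta V_{v_1}}+e^{\eta V_{v_2}}\big).$$
The gradient of $\phi$ before round $t$ is the vector $\pi_t$ of copying probabilities. Its second derivative in each coordinate is at most $\eta/4$. Let $\delta_t$ be the vector of changes in the children's scores, which has at most one nonzero coordinate. Let $\delta_t^v$ be the change in $V_v$. By Taylor's theorem, the final scores satisfy
$$\max\{V_{v_1},V_{v_2}\}-V_v\le\frac{\log2}\eta+\frac\eta8\sum_{t\in U}\|\delta_t\|_2^2+\sum_{t\in U}\big(\langle\pi_t,\delta_t\rangle-\delta_t^v\big).$$
We have $\mathbb E\|\delta_t\|_2^2\le2/q$. Because $v$ copies its children according to $\pi_t$, the terms of the last sum are martingale differences. Their second moments are at most $1/q+1/q_v\le2/q$. So the positive part of the left side has expectation at most
$$\big(\log2+\tfrac14+\sqrt2\big)\sqrt{n/q}\le3\sqrt{n/q}.$$

Let $\varepsilon_h$ be the sum of these positive parts over the proper ancestors of leaf $h$. Then
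$$\mathbb E[\varepsilon_h\mid\mathcal F^+]\le3\sqrt{8nH}\sum_{j\ge0}(2/3)^{j/2}\le CD.\tag{6}$$
Every node on the path from $h$ to the root has final score at least $V_h-\varepsilon_h$. Every child of a node on this path has final score at most $V+\varepsilon_h$, where $V$ is the score of the root.

**Step 3: proof of (2).** The proposal of tester $h$ is independent of the assignment of the current round. A round is $H$ times as likely to belong to $U$ as to go to this tester. So for the second entry of leaf $h$, the mean $\mathbb EY_2$ is $H$ times the tester's expected reward. By Lemma A.1(c) and $n/B\le D$,
$$\mathbb EY_2\ge D\,\mathbb EN_h-\frac n{8B}\ge D\,\mathbb EN_h-D.$$
The factor $C(N_h+1)^{3/4}$ in (5) is at most $N_h/2$ plus an absolute constant. Hence (5) and (6) give an absolute constant $C_3$ such that every node $v$ on the path from $h$ to the root satisfies
$$\mathbb EV_v+C_3D\ge\tfrac12D\,\mathbb EN_h\ge0.$$

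The testers together earn at least $-D$ in expectation. The nodes earn $\sum_vq_vV_v$, and the root has $q_v\ge1/2$. Taking $C_1=C_3+2$, we obtain $\Gamma\ge D+\frac12(\mathbb EV+C_3D)$. In particular, $\mathbb EV\le2\Gamma$ and $D\,\mathbb EN_h\le4\Gamma$.

Applying (5) to the pass entry, together with (6), also gives $\mathbb E(-V)^+\le CD(\mathbb EN_h+1)$. In summary,
$$D\le\Gamma,\qquad D\,\mathbb EN_h\le4\Gamma\ \text{ for every }h,\qquad\mathbb EV^+\le C\Gamma.\tag{7}$$
The nomination rule ensures that $D|S|\le V^+$, so (2) follows.

**Step 4: a good schedule.** Fix an action $(g,h)$ with total reward $X$. In proving (3), we may assume that $X\ge\Lambda\Gamma$ for a large absolute constant $\Lambda$. The constants $c,C$ below do not depend on $\Lambda$.

Let $\theta$ be the largest final score of a sibling of a node on the path from $h$ to the root. Since $\theta\le V+\varepsilon_h$, we have $\mathbb E\theta^+\le C\Gamma$. The sibling subtrees never use the proposals or observations of tester $h$, and the assignment of rounds does not depend on the play. Therefore, **given $\mathcal F$, the variable $\theta$ is independent of the tickets of tester $h$.**

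Put $\Psi=\mathbb E[\theta^++D\bar N_h\mid\mathcal F]$. By Lemma A.1(b) and (7), $\mathbb E\Psi\le C\Gamma$. Let $t^*$ be the first round in which the cumulative reward of $(g,h)$ is at least $X/2$. Call a schedule *good* if the following hold.

- (i) $\Psi\le8\,\mathbb E\Psi$.
- (ii) The rewards of $(g,h)$ over the rounds of tester $h$ up to $t^*$ sum to at least $X/(5H)$.
- (iii) For every $\tau\le t^*$, its rewards over the rounds of $U$ after $\tau$ sum to at least $X/5$.

The sum in (ii) has mean at least $X/(4H)$ and variance at most $n/(2H)\le(D/H)^2$. The sums in (iii) have means at least $X/4-1/2$. They are suffix sums of independent variables whose total variance is at most $n/4\le D^2$. Recall that $X\ge\Lambda D$. For large $\Lambda$, the inequalities of Markov, Chebyshev and Kolmogorov, respectively, show that each condition fails with probability at most $1/8$. So the schedule is good with probability at least $1/2$.

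**Step 5: proof of (3).** Fix a good schedule. By (ii) and Lemma A.1(d), there is a set $Q$ of at least $X/(5H)-B\ge X/(10H)$ starting rounds from which a test of $(g,h)$ would succeed by $t^*$.

For $r\in Q$, let $E_r$ be the event that $r$ is clear and that at most $4\Psi/D$ other tickets of tester $h$ are winning. By Lemma A.1(b) and Markov's inequality, $\Pr[E_r\mid\mathcal F]\ge1/2$. Lemma A.2 now gives an event $\mathcal E$, determined by the tickets of tester $h$, with
$$\Pr[\mathcal E\mid\mathcal F]\ge c\min\{1,\,p(g)X/D\}.$$
On $\mathcal E$, the action $(g,h)$ is appended to the list of leaf $h$ by round $t^*$, and $DN_h\le D+4\Psi\le C\Gamma$. By (iii), the appended entry has $Y_e\ge X/5$. Using (5), (6) and the independence of $\theta$, we get
$$\mathbb E\big[(X/5-V_h)^++\varepsilon_h+\theta^+\ \big|\ \mathcal F,\mathcal E\big]\le C\Gamma.$$

For large $\Lambda$, the sum inside this expectation is below $X/10$ with conditional probability at least $1/2$, and $DN_h\le X/10$ on $\mathcal E$. When both hold, every node on the path from $h$ to the root has score at least
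$$V_h-\varepsilon_h>X/10+\theta^+.$$
Then the descent ends at $h$ and $V>X/10\ge DN_h$, so $g$ is nominated. Averaging over schedules, we have shown that
$$\Pr[g\in S\text{ and }V\ge X/10]\ge c\min\{1,\,p(g)X/D\}.$$
If $p(g)X\ge D$, this gives $cX/10\le\mathbb EV^+\le C\Gamma$. Otherwise it gives $X\le D\Pr[g\in S]/(c\,p(g))$. In both cases (3) holds. $\square$

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

When $T$ and $K$ are known, Lemmas 3.1–3.3 with $d=H$ give the regret bound. Upper bounds on $T$ and $K$ suffice, since the last task can be padded with zero losses.

When they are unknown, start with the guesses $\hat T=1$ and $\hat K=G$. Whenever the total number of iterations or tasks is about to exceed its guess, double that guess and restart. The restart times are not random, and a phase has regret $\mathcal O(\sqrt{\hat TH\hat K})$. The product $\hat T\hat K$ at least doubles at each restart and never exceeds $4T(G+K)$. Summing the geometric series gives the claimed bound.

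There are $\mathcal O(\log T)$ copies of the weak learner, each with $\mathcal O(H)$ nodes and lists of length $\mathcal O(T)$. Finding $\nu$ is a one-dimensional monotone search, as in INF. So the running time is polynomial in $G$, $H$ and $T$.

The lower bound in the corollary is Theorem 5.3 of Wu et al. (2019). To cover the whole range of parameters, recall that $M\ge2$ arms and $m$ rounds force regret $\Omega(\min\{m,\sqrt{Mm}\})$ against an oblivious adversary (Auer et al., 2002, Theorem 5.1). Applying this to $GH$ arms over all iterations gives $\Omega(\min\{T,\sqrt{TGH}\})$. Applying it independently in $K$ tasks of length at least $\lfloor T/K\rfloor$, with losses that do not depend on $g$, gives $\Omega(\min\{T,\sqrt{TKH}\})$. Finally, the regret never exceeds $T$. $\square$

## B Proof of Theorem 4.1

We verify (2) and (3). Let $\sigma=\sqrt{nH\log T}$, so that $\Lambda_0\sigma\le D\le2\Lambda_0\sigma$. Define $\mathcal F$, $\mathcal F^+$ and $U$ as in Appendix A.4. Let $N$ be the number of accepted tests, and let $W$ be the total reward of EXP3.S. All acceptances are determined by $\mathcal F^+$.

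**The guarantee of EXP3.S.** Always $M\le2H(N+2)$ and $H,N\le n\le T$, so $\log(Mn)=\mathcal O(\log T)$. By Fact 2.2, a run with $M$ arms has expected regret at most $C\sigma(s'+M/H)$ against a sequence with $s'$ pieces. When $\gamma=1$, the same bound follows from the trivial bound $2n$.

There are at most $N+1$ runs, and their values of $M$ sum to at most $4H(N+2)$. Consider any sequence of available list entries which is determined by $\mathcal F^+$, has $s'\ge1$ pieces and earns $Y$ over $U$. Summing over the runs gives
$$\mathbb E[W\mid\mathcal F^+]\ge Y-C\sigma(s'+N).\tag{8}$$

**Proof of (2).** Let $x_t^h$ be the proposal of tester $h$. The partial sums of
$$y_t(x_t^h)\,\big(H\cdot\mathbb 1\{t\text{ goes to tester }h\}-\mathbb 1\{t\in U\}\big)$$
form a martingale whose increments and conditional variances are bounded by $H$. By the inequality of Freedman (1975), its absolute value ever exceeds $z$ with probability at most $2\exp(-z^2/(2nH+2Hz/3))$. Since $n\ge H\log T$, all $H$ of these martingales stay within $C\sigma$ of zero with probability at least $1-1/T$.

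Accepted tests occupy disjoint time intervals. Take the sequence which copies the relevant tester during each of them and passes otherwise. It has at most $2N+1$ pieces. On the event above, it earns at least $HB-2C\sigma$ over $U$ during each accepted test. Outside this event, we still have $Y\ge-n$ and $N\le n$. Hence $\mathbb EY\ge(D-C\sigma)\mathbb EN-2D$.

The constants so far do not depend on $\Lambda_0$. Choosing it large and applying (8) gives
$$\mathbb EW\ge\tfrac12D\,\mathbb EN-CD.$$
By Lemma A.1(c), the testers earn at least $-n/(8B)\ge-D$ in expectation. For a suitable $C_1$, we therefore have
$$D\le\Gamma,\qquad\mathbb EW\le\Gamma,\qquad D\,\mathbb EN\le2\Gamma.\tag{9}$$
Since $|S|\le N$, this proves (2).

**Proof of (3).** Let $a^*$ be an offline sequence with representation $g$ and total reward $X$. We may assume that $X\ge\Lambda(\Gamma+Ds)$ for a large absolute constant $\Lambda$. Let $t^*$ be the first round in which its cumulative reward is at least $X/2$. Call a schedule good if the following hold.

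- (i) $\mu:=\mathbb E[N\mid\mathcal F]\le16\Gamma/D$.
- (ii) The rewards $y_t(a_t^*)$, over those $t\le t^*$ given to the tester of the predictor in $a_t^*$, sum to at least $X/(5H)$.
- (iii) For every $\tau\le t^*$, the rewards $y_t(a_t^*)$ over the rounds of $U$ after $\tau$ sum to at least $X/5$.

By (9) and the same mean and variance bounds as in Step 4 of Appendix A.4, the schedule is good with probability at least $1/2$. Fix a good schedule.

Apply Lemma A.1(d) within each of the $s$ tasks, up to round $t^*$. This gives at least $X/(5H)-sB\ge X/(10H)$ starting rounds $r$ from which a test of $a_r^*$ would succeed within the same task and by $t^*$. Let $J_r$ be the time interval of this test, including its first and last rounds. By Lemma A.1(a), each round lies in at most $B$ of these intervals. Thus
$$\sum_r\Pr[\text{an acceptance occurs in }J_r\mid\mathcal F]\le B\mu.$$
Discard those $r$ for which this probability exceeds $1/8$. At most $8B\mu\le128\Gamma/H$ are discarded, so a set $Q$ of size at least $X/(20H)$ remains.

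For $r\in Q$, let $E_r$ be the event that $r$ is clear and that no acceptance would occur in $J_r$ if ticket $r$ were replaced by a blank. This event is determined by the other tickets. A ticket is blank with probability at least $3/4$, so
$$\Pr[E_r\mid\mathcal F]\ge1-\tfrac14-\tfrac16\ge\tfrac12.$$

Suppose that $E_r$ holds and ticket $r$ equals $g$. Then our test starts and succeeds. Changing this ticket to a blank affects neither the other testers nor any acceptance before $J_r$. Hence no success of another tester in $J_r$ comes from a test that started after all those earlier acceptances; otherwise the run with a blank would have an acceptance in $J_r$. So no other test is accepted in $J_r$, and ours is accepted.

Let $\mathcal E$ be the event that the schedule is good and a test with representation $g$ is accepted by $t^*$. By Lemma A.2,
$$\Pr[g\in S]\ge\Pr[\mathcal E]\ge c\min\{1,\,p(g)X/D\}.$$
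If $p(g)X<D$, this proves (3). Otherwise, consider the sequence which on $\mathcal E$ passes until the first such acceptance and then follows $a^*$, and which always passes outside $\mathcal E$. It has at most $s+1$ pieces. By (iii), (8) and (9),
$$\Gamma\ge\mathbb EW\ge cX/5-CD(s+1+\mathbb EN).$$
Hence $X\le C(\Gamma+Ds)$, and (3) holds again. $\square$

## C Proof of Theorem 5.1

Give each task $n=\lfloor T/K\rfloor\ge GH$ iterations. Append any remaining iterations to the last task, with zero losses. Let
$$m=\lceil4n/G\rceil,\qquad\Delta=\frac1{80}\sqrt{\frac H{2m}},$$
so that $4n\le Gm\le5n$ and $\Delta\le1/4$.

At the start of each task, the adversary draws an independent uniform predictor $h_g$ for every $g$. Given the past, all losses are independent Bernoulli variables. The loss of $(g,h_g)$ has mean $1/2-\Delta$ as long as $g$ has been played fewer than $m$ times in the task. All other means are $1/2$.

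Fix a task, and condition on the earlier tasks and on the learner's random bits. Let $n_g$ be the smaller of $m$ and the number of plays of $g$ in the task. Let $n_{g,h}$ count how many of the first $n_g$ plays of $g$ use $h$. The learner's expected loss is $n/2-\Delta\sum_g\mathbb En_{g,h_g}$.

Fix $g$. Let $P_h$ be the joint law of the observations and the other hidden predictors when $h_g=h$. Let $P_0$ be this law when all actions with representation $g$ have mean $1/2$. By the chain rule,
$$\mathrm{KL}(P_0\|P_h)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0n_{g,h}\le4\Delta^2\,\mathbb E_0n_{g,h}.$$
Since $\sum_hn_{g,h}\le m$, the inequalities of Pinsker and Jensen bound the average over $h$ of the total variation distance between $P_0$ and $P_h$ by $\Delta\sqrt{2m/H}=1/80$. Applying this twice, to variables with values in $[0,m]$, gives
$$\mathbb En_{g,h_g}\le\frac{\mathbb E_0n_g}H+\frac m{80}\le\frac{\mathbb En_g}H+\frac m{40}.$$
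Summing over $g$, we get $\sum_g\mathbb En_{g,h_g}\le n/2+5n/40=5n/8$. So the learner's expected loss in the task is at least $n/2-5\Delta n/8$.

Now draw a representation $g^*$ uniformly, once for all tasks and independently of everything else. Consider the offline sequence which plays $(g^*,h_{g^*})$ in each task. In any task, at most $n/m\le G/4$ representations reach $m$ plays. So this sequence has expected loss at most $n/2-3\Delta n/4$ per task, and the best offline sequence has no larger total loss. The regret is therefore at least
$$\frac{K\Delta n}8\ge\frac K{640}\sqrt{\frac{nGH}{10}}=\Omega\big(\sqrt{TGHK}\big).\qquad\square$$
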